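# Rounding the Shapley Value in Convex Integer Games: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Czarnecki, Korniak, Skibski and Skowron proposed an algorithm that rounds the Shapley value to an integer vector. Their main theorem states that, in convex integer games, the output lies in the core and is closest to the Shapley value among all roundings in the core. We show that the statement is false for the algorithm as printed, and we correct one test in the algorithm. For the corrected algorithm, we prove the whole theorem, for all convex integer games and all $L^p$ distances. The proof is self-contained and uses no exchange argument, no matroid theory and no convexity of reduced games. It also shows that, on a convex integer game, the printed algorithm returns the same optimal vector whenever its output lies in the core.

## 1 Introduction

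We study how to round the Shapley value when the players share indivisible objects. Every payoff is to be rounded up or down, and no coalition should end up with less than its value. Subject to that, the result should be as close to the Shapley value as possible. Czarnecki, Korniak, Skibski and Skowron [1] introduced the *indivisible Shapley value* for this purpose. Their Theorem 4.3 states that it meets all these requirements in convex games with integer values.

To see the difficulty, take a team of three players that jointly produces four objects, and a team of four players that jointly produces one. After all Shapley values are rounded down, two objects are left, and each team is owed one of them. The algorithm printed in [1] gives both to the first team. Thus, Theorem 4.3 cannot be proved literally as stated.

The repair is small. Before giving a player an extra object, the algorithm examines the coalition of all other remaining players. It should examine every subset of that coalition. With this change, we prove all parts of the theorem for every convex integer game (Theorem 4.3 below). The corrected algorithm returns the lexicographically maximal rounding in the core, which is how [1, Appendix A] characterizes the intended value. We also show that the printed algorithm agrees with it on every convex integer game on which the printed output is in the core (Proposition 5.1).

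The proof follows a single coalition. Suppose that $r$ objects are left, and consider the coalitions that are still owed all $r$ of them. By convexity there is a smallest one, and the algorithm serves its first member who has not been rounded up yet. This choice is safe, because that player belongs to every such coalition. It is also optimal, because any rounding in the core must round up at least $r$ of the members from whom the algorithm chose the first. The complete argument is in Appendix B.

**Related Work** The problem, the algorithm and the statement of the theorem come from [1]. The argument there has nine lemmas. They include a five-case proof that reduced games stay convex, a lexicographic characterization and an exchange lemma. One of them is false (see Section 3). We use none of them.

The existence of an optimal rounding also follows from classical theory. The core of a convex integer game is an integral base polyhedron [4, 9]. Its intersection with an integral unit box, if non-empty, is a translated matroid base polytope (see [6, Section 2]). Finally, the greedy base of a matroid dominates every other base [5, 7]. To reach the theorem by this route, one must prove the last two results and also show that the test on reduced games decides independence in the matroid. Our proof avoids the matroid altogether.

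Some of our ingredients are standard. The maximizers of a supermodular function are well known to be closed under intersection (see, e.g., [4]). Our counting step is a counterpart of the rank argument for Gale's theorem [7]. The passage from large remainders to small $L^p$ distance is the usual one for the largest remainder method, as in Cont and Heidari [2]. Our contribution is the counterexample, the correction, and the observation that one coalition per round gives progress, core membership and optimality together.

## 2 Preliminaries

A *game* $(N,v)$ consists of a set $N$ of $n$ players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. It is an *integer game* if all its values are integers. We write $x(S)=\sum_{i\in S}x_i$, and $\mathbf 1_S$ for the indicator vector of $S$.

The *Shapley value* $SV_i(N,v)$ [8] is the average of $v(P_i\cup\{i\})-v(P_i)$ over all orders of the players, where $P_i$ is the set of predecessors of $i$. We abbreviate it to $SV_i$ for the input game. The *core* is the set of vectors $x$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S\subseteq N$.

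A game is *convex* if $v(S\cup\{i\})-v(S)\le v(T\cup\{i\})-v(T)$ whenever $S\subseteq T\subseteq N\setminus\{i\}$. We need two classical facts about convex games [9]: the Shapley value lies in the core, and

$$v(S)+v(T)\le v(S\cap T)+v(S\cup T)\qquad\text{for all }S,T\subseteq N. \tag{1}$$

Appendix A recalls their short proofs.

We ask for three properties of an integer payoff vector $x$:

- **Efficiency:** $x(N)=v(N)$.
- **Lower Quota:** $x_i\ge\lfloor SV_i\rfloor$ for all $i$.
- **Upper Quota:** $x_i\le\lceil SV_i\rceil$ for all $i$.

Paying $c$ to player $i$ in a game $(M,u)$ leaves the *reduced game* [3] on $M\setminus\{i\}$:

$$\Psi^{i\to c}_u(S)=\begin{cases}u(M)-c&\text{if }S=M\setminus\{i\},\\ 0&\text{if }S=\emptyset,\\ \max\{u(S),\,u(S\cup\{i\})-c\}&\text{otherwise.}\end{cases}$$

## 3 Indivisible Shapley Value

We restate the algorithm of [1], leaving its selection test as a parameter. We omit its step that rounds coalition values down, which does nothing in integer games.

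> **Algorithm 1** (Indivisible Shapley Value)
>
> **Input:** An integer game $(N,v)$. **Output:** A vector $x\in\mathbb Z^N$.
>
> 1. Let $s_i=SV_i-\lfloor SV_i\rfloor$. Number the players so that $s_1\ge\dots\ge s_n$, breaking ties in any fixed way.
> 2. Set $x_i\leftarrow\lfloor SV_i\rfloor$ for all $i$. Let $w(S)=v(S)-\sum_{i\in S}\lfloor SV_i\rfloor$, and set $(M,u)\leftarrow(N,w)$.
> 3. For each $i$ with $s_i=0$, set $(M,u)\leftarrow(M\setminus\{i\},\Psi_u^{i\to0})$.
> 4. While $u(M)>0$, select the first $i\in M$ that passes the test, and set $x_i\leftarrow x_i+1$ and $(M,u)\leftarrow(M\setminus\{i\},\Psi_u^{i\to1})$.
> 5. Return $x$.

We compare two tests. The first is line 10 of Algorithm 1 in [1].

- **Printed test:** $u(M)\ge u(M\setminus\{i\})+1$, or $SV_i(M,u)>0$.
- **Corrected test:** $u(M)\ge u(S)+1$ for every $S\subseteq M\setminus\{i\}$.

The clause $SV_i(M,u)>0$ was added in [1] to handle general games. The following counterexample works with or without it.

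**Example 1.** Let $N=\{1,\dots,7\}$. A coalition earns $4$ if it contains $\{1,2,3\}$ and, in addition, $1$ if it contains $\{4,5,6,7\}$. This is a convex integer game, and

$$SV=\left(\tfrac43,\tfrac43,\tfrac43,\tfrac14,\tfrac14,\tfrac14,\tfrac14\right),\qquad w(S)=v(S)-|S\cap\{1,2,3\}|.$$

Since $w(N)=2$ and $w(N\setminus\{1\})=-1$, the printed test selects player 1. Now $M=\{2,\dots,7\}$, $u(M)=1$, and

$$u(M\setminus\{2\})=\max\{w(\{3,\dots,7\}),\ w(\{1,3,\dots,7\})-1\}=\max\{0,-2\}=0.$$

Hence, it selects player 2, and the output is $(2,2,1,0,0,0,0)$. Coalition $\{4,5,6,7\}$ has value $1$ and receives nothing, so the output is not in the core. By symmetry, no other tie-breaking helps.

The corrected test also starts with player 1. It then rejects players 2 and 3, because $u(\{4,5,6,7\})=1=u(M)$, and returns $(2,1,1,1,0,0,0)$. ⌟

The error lies in [1, Lemma 4.2]. That lemma concerns convex integer games with $v(S)<|S|$ for all non-empty $S$. It asserts that a player who contributes at least $1$ to the grand coalition receives $1$ in some 0–1 core vector. The two-player game with $v(\{1\})=v(\{2\})=-1$ and $v(\{1,2\})=0$ refutes it. Negative values cannot be assumed away, because step 2 creates them, as in Example 1.

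## 4 Corrected Test for Convex Integer Games

From now on, $(N,v)$ is a convex integer game. Then so is $(N,w)$, and the vector of remainders $s\in[0,1)^N$ lies in its core. Let

$$k=w(N)=s(N),\qquad F=\{i:s_i>0\}.$$

If $k=0$, then $s=0$, the output is the Shapley value, and all our claims are immediate. We therefore assume $k\ge1$, which gives $|F|>k$.

### 4.1 Excesses of Coalitions

At any stage of the algorithm, let $A$ be the set of players selected so far in step 4. Define

$$r=k-|A|,\qquad e(T)=w(T)-|T\cap A|\quad\text{for }T\subseteq N.$$

Thus, $r$ objects are left, and the *excess* $e(T)$ is what $T$ is still owed. Throughout step 4 we have $M=F\setminus A$.

The function $e$ satisfies (1), since $T\mapsto|T\cap A|$ is additive. Moreover, every $y\in[0,1]^N$ in the core of $w$ satisfies

$$y(T\setminus A)=y(T)-y(T\cap A)\ge e(T). \tag{2}$$

We will apply (2) to $s$ to show that the algorithm can continue, and to a competing rounding to show optimality.

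The reduced games merely record excesses.

**Lemma 4.1.** *With either test, at every stage $u(M)=r$, and*

$$u(S)=\max\{e(T):T\subseteq N,\ T\cap M=S\}\qquad\text{for }\emptyset\ne S\subsetneq M.$$

### 4.2 Critical Coalitions

We maintain the invariant that no coalition is owed more than what is left:

$$e(T)\le r\qquad\text{for all }T\subseteq N. \tag{I}$$

We call $T$ *critical* if $e(T)=r$.

**Lemma 4.2.** *Suppose that (I) holds at the start of a round of step 4. Then some critical coalition $C$ is contained in all critical coalitions. The corrected test selects the player $\min(C\setminus A)$, who exists, and (I) holds after the round.*

For $r=0$, the invariant says that the output is in the core. Inequality (2) with $T=C$ compares each selected player with a player rounded up by any competitor. This gives our main result.

**Theorem 4.3.** *For every convex integer game, Algorithm 1 with the corrected test terminates, and its output:*

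*(a) is an integer vector;*

*(b) satisfies Efficiency, Lower Quota and Upper Quota;*

*(c) lies in the core of $(N,v)$; and*

*(d) minimizes $\|y-SV\|_p$ over all vectors $y$ satisfying (a)–(c), for every $1\le p\le\infty$.*

*More generally, among these vectors it minimizes $\sum_i f(|y_i-SV_i|)$ for every non-decreasing $f:[0,1]\to\mathbb R$. It is also lexicographically maximal among them in the order of step 1.*

## 5 Printed Test for Convex Integer Games

Critical coalitions also explain how the printed test behaves. It can depart from the corrected test only by selecting a player outside $C$. Coalition $C$ can then no longer be paid in full.

**Proposition 5.1.** *For every convex integer game, Algorithm 1 with the printed test terminates, and its output satisfies (a) and (b). Moreover, with the same tie-breaking for both tests:*

*(i) the printed output satisfies (c) if and only if it equals the corrected output, in which case it also satisfies (d);*

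*(ii) the two outputs are equal if $v(\{i\})=\lfloor SV_i\rfloor$ for all $i$.*

Thus, Theorem 4.3 covers every instance on which the statement in [1] is true. The condition in (ii) holds, for example, in non-negative convex integer games whose Shapley values are all below $1$.

## 6 Conclusions

We showed that the printed algorithm for the indivisible Shapley value can leave the core of a convex integer game. After correcting one test, we proved all four of its stated guarantees for these games by following the smallest critical coalition. The proof of Theorem 4.3 uses nothing about the Shapley value except that it lies in the core. Hence, the corrected algorithm rounds any other core vector of a convex integer game with the same guarantees.

For non-convex games, critical coalitions need not be closed under intersection, so there may be no player who passes the corrected test. It would be interesting to find a suitable rule for that case.

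## References

[1] M. Czarnecki, M. Korniak, O. Skibski and P. Skowron. Fair indivisible payoffs through Shapley value. arXiv:2510.24906, 2025.

[2] R. Cont and M. Heidari. Optimal rounding under integer constraints. arXiv:1501.00014.

[3] M. Davis and M. Maschler. The kernel of a cooperative game. *Naval Research Logistics Quarterly*, 12:223–259, 1965.

[4] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[5] J. Edmonds. Matroids and the greedy algorithm. *Mathematical Programming*, 1:127–136, 1971.

[6] A. Frank and K. Murota. Discrete decreasing minimization, Part I: Base-polyhedra with applications in network optimization. arXiv:1808.07600.

[7] D. Gale. Optimal assignments in an ordered set: An application of matroid theory. *Journal of Combinatorial Theory*, 4:176–180, 1968.

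[8] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, pages 307–317. Princeton University Press, 1953.

[9] L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

# Appendix

## A Supplementary Materials for Section 2

To obtain (1), add the players of $S\setminus T$ one at a time to both $S\cap T$ and $T$. Convexity gives $v(S)-v(S\cap T)\le v(S\cup T)-v(T)$.

Next, for any order of the players and any coalition $S$, convexity and telescoping give

$$\sum_{i\in S}\big(v(P_i\cup\{i\})-v(P_i)\big)\ge\sum_{i\in S}\big(v((P_i\cap S)\cup\{i\})-v(P_i\cap S)\big)=v(S),$$

with equality for $S=N$. Averaging over all orders shows that the Shapley value lies in the core.

## B Supplementary Materials for Section 4

*Proof of Lemma 4.1.* The claim holds for $(M,u)=(N,w)$. Suppose that $i$ is removed with payoff $c\in\{0,1\}$. Both $u(M)$ and $r$ drop by $c$.

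Let $\emptyset\ne S\subsetneq M\setminus\{i\}$. The coalitions $T$ with $T\cap(M\setminus\{i\})=S$ are of two kinds. Those with $T\cap M=S$ keep their excess, and those with $T\cap M=S\cup\{i\}$ lose $c$. By induction, the largest new excess is $\max\{u(S),u(S\cup\{i\})-c\}=\Psi_u^{i\to c}(S)$. ∎

*Proof of Lemma 4.2.* Coalition $N$ is critical. If $S$ and $T$ are critical, then (1) and (I) give

$$e(S\cap T)\ge e(S)+e(T)-e(S\cup T)\ge r,$$

so $S\cap T$ is critical. Hence, the intersection $C$ of all critical coalitions is critical.

By (2), we have $s(C\setminus A)\ge r>0$. So $C\setminus A$ is non-empty, and its first player, who has the largest remainder in it, lies in $F\setminus A=M$. In particular, every critical coalition meets $M$.

As all values are integers, $i\in M$ fails the corrected test exactly when $u(S)\ge r$ for some $S\subseteq M\setminus\{i\}$. Such an $S$ is non-empty, because $r>0$. By Lemma 4.1 and (I), it exists exactly when some critical coalition omits $i$. Thus, the players who pass are those of $C\cap M$, and the first of them is $\min(C\setminus A)$.

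This player belongs to every critical coalition, so their excesses all drop to $r-1$. Every other excess was already at most $r-1$. Hence, (I) is preserved. ∎

### B.1 Proof of Theorem 4.3

Subtracting the floors identifies the vectors satisfying (a)–(c) with the vectors $\mathbf 1_Y$ in the core of $w$ such that $Y\subseteq F$. Call such sets $Y$ *admissible*. Each has $k$ elements.

*Parts (a)–(c).* Invariant (I) holds initially, because $w(T)\le s(T)\le k$. By Lemma 4.2, the loop runs for $r=k,\dots,1$ and preserves (I). Let $i_r$ be the player selected when $r$ objects are left, and let $X=\{i_1,\dots,i_k\}\subseteq F$. At the end, $|X|=k$ and (I) reads $w(T)\le|T\cap X|$ for all $T$. So $X$ is admissible.

*Part (d) and the remaining claims.* Let $Y=\{j_1>\dots>j_k\}$ be admissible, and consider the round in which $r$ objects are left. Inequality (2) with $y=\mathbf 1_Y$ and $T=C$ shows that $Y$ has at least $r$ members in $C\setminus A$. Since $i_r=\min(C\setminus A)$, we obtain

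$$j_r\ge i_r,\quad\text{and hence}\quad s_{j_r}\le s_{i_r},\qquad\text{for }r=1,\dots,k. \tag{3}$$

If $f$ is non-decreasing, then $g(t)=f(1-t)-f(t)$ is non-increasing. Therefore,

$$\sum_{i}f(|\mathbf 1_Y(i)-s_i|)=\sum_i f(s_i)+\sum_{r}g(s_{j_r})\ \ge\ \sum_i f(s_i)+\sum_r g(s_{i_r})=\sum_i f(|\mathbf 1_X(i)-s_i|).$$

Taking $f(t)=t^p$ gives (d) for finite $p$, and letting $p\to\infty$ gives it for $p=\infty$. Finally, by (3), every initial segment of the order contains at least as many members of $X$ as of $Y$. So the first player on which they differ, if any, belongs to $X$. ∎

## C Supplementary Materials for Section 5

*Proof of Proposition 5.1.* The set $M$ never becomes empty, since $|F|>k$. While $u(M)>0$, the Shapley values of $(M,u)$ have a positive sum, so someone passes the printed test. Hence, exactly $k$ distinct players of $F$ are rounded up, which gives (a) and (b).

Suppose that the two runs differ, and consider the first round in which they do. They start it in the same state, so (I) and Lemma 4.2 apply. Let $j$ be the player selected by the printed test. Player $\min(C\setminus A)$ passes the corrected test, and therefore also the printed one. Thus, $j<\min(C\setminus A)$, and so $j\notin C$.

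*(i)* After this round, $C$ is still owed $r$ objects and only $r-1$ are left. So if the runs differ, the printed output is not in the core. If they do not differ, Theorem 4.3 applies.

*(ii)* Here $w(\{i\})=0$ for all $i$, so by convexity $w$ is monotone. As $M\cap A=\emptyset$, the coalition $D=C\cup(M\setminus\{j\})$ has $e(D)\ge e(C)$ and is therefore critical.

Fix $S\subseteq M\setminus\{j\}$. By Lemma 4.1, there is a coalition $T$ with $T\cap M=S\cup\{j\}$ and $e(T)=u(S\cup\{j\})$, where we take $T=N$ if $S\cup\{j\}=M$. Then $T\cap D\cap M=S$, and

$$u(S)\ge e(T\cap D)\ge e(T)+e(D)-e(T\cup D)\ge e(T)=u(S\cup\{j\}).$$

The first inequality follows from Lemma 4.1 if $S\neq\emptyset$, and from (2) with $y=s$ if $S=\emptyset$. The other two follow from (1) and (I).

Thus, all marginal contributions of $j$ in $(M,u)$ are non-positive, and $j$ fails both clauses of the printed test. This contradiction shows that the runs do not differ. ∎
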